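\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\kk}{\bar k}
\numberwithin{equation}{section}

\title{The breakdown point of cross-validated robust subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subset selection fits a sparse regression to the best-fitting $h$ of $n$ observations, and for fixed $h$ it withstands $n-h$ outliers. In practice, $h$ and the sparsity level are chosen by $V$-fold cross-validation with a trimmed prediction error. We ask for the breakdown point of the resulting estimator and find that it is governed by the number of folds. If the grid contains $h=n$, then on almost every sufficiently large sample, $V+2$ outliers can force the estimator to return essentially any prescribed sparse vector. On large Gaussian samples the breakdown point is $V/n$ or $(V+1)/n$, and it is exactly $(V+1)/n$ for cross-validated least trimmed squares with fewer predictors than folds. Deleting $h=n$ from the grid leaves the estimator within $2V$ observations of its least robust candidate. Knowledge of the folds is unnecessary: with enough predictors, independent contamination at rate $O(1/n)$ causes failure with probability arbitrarily close to one. In contrast, leave-one-out cross-validation has the full breakdown point of its trimmed criterion, and a simple safeguard gives this breakdown point for any number of folds.
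\end{abstract}

\section{Introduction}

Consider a linear regression $Y=X\beta+\varepsilon$ with observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]:=\{1,\ldots,n\}$, in which $\beta$ is sparse and some observations may be outliers. Write $r(\beta)=Y-X\beta$, and let $S_j(r)$ be the sum of the $j$ smallest squared entries of a vector $r$. The robust subset selection (``robust subsets'') estimator of Thompson (2022) solves
\begin{equation}\label{eq:rss}
\min_\beta\ S_h(r(\beta))\quad\text{s.t.}\quad\|\beta\|_0\le k.
\end{equation}
The case $h=n$ is best subset selection, and the case $k=p$ is least trimmed squares (LTS).

The robustness theory for \eqref{eq:rss} treats $h$ as fixed. Since the amount of contamination is rarely known, Thompson selects $(k,h)$ by cross-validation, discarding the largest quarter of the prediction errors. The grid runs from 25\% trimming to none. One would expect this procedure to tolerate 25\% contamination: some candidate tolerates it, the criterion tolerates it, and a candidate that has broken down should predict badly. This paper examines whether that expectation is correct.

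\subsection{Cross-validated robust subset selection}

Partition $[n]$ into $V\ge2$ folds $F_1,\ldots,F_V$ of size $s=n/V$. Let $K\times H$ be a grid of \emph{candidates} $(k,h)$, with $1\le\kk:=\max K\le p$. A candidate's \emph{refit} $\hat\beta(k,h)$ solves \eqref{eq:rss}. Its $v$th \emph{fold fit} solves the same problem on the training set $[n]\setminus F_v$, with $h$ replaced by its proportional share
\[
h':=\lfloor h(V-1)/V\rfloor.
\]
Let $e_i$ be the residual of observation $i\in F_v$ under the $v$th fold fit. For a fixed $\ell<n$, define
\[
\CV(k,h):=S_\ell(e),\qquad \hat\beta_{\CV}:=\hat\beta(\hat k,\hat h),
\]
where $(\hat k,\hat h)$ minimizes $\CV$. Ties may be broken by any measurable rule under which a fold fit depends only on its training set. We call $V=10$, $K=\{0,\ldots,20\}$, $H=\{\lfloor0.75n\rfloor,\lfloor0.80n\rfloor,\ldots,n\}$, and $\ell=\lfloor0.75n\rfloor$ the \emph{reference design}. These are the values in Thompson's experiments.

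\subsection{Contributions and organization}

We show that the reference design can be broken by eleven outliers on large Gaussian samples, whatever their size. The outliers make the untrimmed candidate predict better than all its robust competitors while ruining its refit. We give finite-sample upper and lower bounds, determine the Gaussian breakdown point to within one observation, and determine it exactly for low-dimensional LTS. We then show that the failure persists under independent random contamination, and we give two remedies with exact breakdown points.

Section \ref{sec:background} reviews earlier work. Section \ref{sec:breakdown} treats the breakdown point, Section \ref{sec:random} random contamination, and Section \ref{sec:safe} the remedies. Section \ref{sec:end} concludes. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Breakdown with fixed tuning parameters}

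The breakdown point of LTS is due to Rousseeuw (1984), and that of its $\ell_1$-penalized version to Alfons et al.\ (2013). Thompson (2022) obtained the value $(n-h+1)/n$ for the objective value of \eqref{eq:rss}, and Insolia et al.\ (2022) developed oracle properties for simultaneous selection of predictors and observations. The closest result to ours is by Christidis and Cohen Freue (2025). They proved that the coefficients of \eqref{eq:rss} also have breakdown point $(n-h+1)/n$, for data in general position and $h$ sufficiently above $n/2$. They remarked that resistance to outliers becomes data-driven when $h$ is cross-validated, but did not quantify it.

\subsection{Robust cross-validation}

Robust validation criteria were developed by Ronchetti et al.\ (1997) and Khan et al.\ (2010). Werner (2024) studied how contaminated test data can corrupt the criterion itself. In our constructions the criterion stays bounded. Kepplinger and Wei (2024) pointed out that fold fits and refits of nonconvex robust estimators can correspond to unrelated local minima, and proposed a method for matching them. The mismatch in Section \ref{sec:breakdown} occurs even when the selected candidate is ordinary least squares.

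We build on three known ideas. A matrix-weighted average can lie far from the vectors being averaged (Chamberlain and Leamer, 1976). A single fit can be steered by adding points that make a target satisfy its optimality conditions (Koh et al., 2022). Finally, the leave-one-out error of a training error minimizer dominates its training error (see, e.g., Kearns and Ron, 1999).

\section{Breakdown point}\label{sec:breakdown}

We use the replacement breakdown point of Donoho and Huber (1983), with the folds held fixed.

\begin{definition}
The breakdown point of an estimator at $(X,Y)$ is $m^\star/n$, where $m^\star$ is the least $m$ such that the norm of the estimator is unbounded over all replacements of $m$ observations.
\end{definition}

Unless stated otherwise, $m^\star$ refers to $\hat\beta_{\CV}$. Replaced observations are called \emph{outliers}, and the others \emph{clean}.

\subsection{Finite samples}

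For $I\subseteq[n]$ and $J\subseteq[p]$ with $1\le|J|\le|I|$, let $\beta(I,J)\in\mathbb R^p$ be the least squares fit that uses observations $I$ and predictors $J$.

\begin{definition}
A sample is generic if every square submatrix of $X$ is nonsingular, every $\beta(I,J)$ has support exactly $J$, and $\beta(I,J)\ne\beta(I',J')$ whenever $I\cap I'=\emptyset$.
\end{definition}

Lebesgue-almost every sample is generic. Indeed, given the first condition, the other two exclude only finitely many proper linear subspaces of responses.

\begin{theorem}\label{thm:control}
Let $(X,Y)$ be generic, with $p\ge2$ and $V\ge3$. Put $\bar h=\max H$, $d=\lceil(n-\bar h)/V\rceil$, $m=V(d+1)+2$, and $m'=m-d-1$. Suppose that
\begin{equation}\label{eq:cond}
V\kk<\ell\le n-m\qquad\text{and}\qquad m'+\kk\le h'\le n-s-m'\quad\text{for all }h\in H\setminus\{\bar h\}.
\end{equation}
Then there is a line in $\mathbb R^p$ with the following property. For every $\kk$-sparse $b_0$ off that line, some replacement of $m$ observations makes $(\kk,\bar h)$ the unique minimizer of $\CV$ and $b_0$ its unique refit. In particular,
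\[
m^\star\le V+2\quad\text{if }n\in H,\qquad\text{and}\qquad m^\star\le n-\bar h+2V+1\quad\text{in general}.
\]
\end{theorem}

Under \eqref{eq:cond}, the criterion and every candidate with $h<\bar h$ trim enough to discard all the outliers. Those candidates remain intact, and cross-validation rejects them. The next result shows that the number of folds also gives a lower bound.

\begin{proposition}\label{prop:lower}
Let $(X,Y)$ be generic, $0\in K$, and $s\ge\kk$. If $m\le n-\ell$, $\min H\ge s+m+\kk-1$, and $(V-m)(s-\kk+1)>n-\ell$, then $m^\star>m$.
\end{proposition}

We make three remarks on these results.
\begin{itemize}
\item For the reference design with $n=500$ and $p=100$, they give $6\le m^\star\le12$. Fixing $h=375$ would give $m^\star=126$.
\item Deleting $h=n$ from that grid gives $m^\star\le42$. In general, Theorem \ref{thm:control} allows cross-validation at most $2V$ more outliers than the value $n-\bar h+1$ of its least robust candidate.
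\item The mechanism is that the least squares refit is a matrix-weighted average of averages of the fold fits. One outlier per fold dictates all the fold fits, and two more dictate the weights. The fold fits are placed at the best possible predictors of their own test folds.
\end{itemize}

\subsection{Gaussian samples}

\begin{assumption}\label{ass}
The clean observations are iid from $P$, under which $x\sim N(0,\Sigma)$ and $y=x^T\beta^0+\varepsilon$, with $\Sigma$ positive definite and $\varepsilon\sim N(0,\sigma^2)$ independent of $x$, $\sigma>0$. The law $P$, the set $K$, and $V\ge3$ are fixed as $n\to\infty$, and $2\le p_0:=\|\beta^0\|_0\le\kk$. Moreover, $\ell=\lfloor\theta_0n\rfloor$ and $H=\{\lfloor\theta n\rfloor:\theta\in\Theta\}$, where $1/2<\theta_0<1$ and $\Theta$ is a fixed finite set with $\{\theta_0,1\}\subseteq\Theta\subseteq[\theta_0,1]$.
\end{assumption}

\begin{theorem}\label{thm:gauss}
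Under Assumption \ref{ass}, with probability tending to one,
\[
m^\star\in\{V,V+1\}.
\]
If $K=\{p\}$ and $p<V$, then $m^\star=V+1$ with probability tending to one.
\end{theorem}

The reference design therefore has breakdown point $10/n$ or $11/n$. Trimming more heavily, in the criterion or in the grid, does not change these bounds. The second statement shows that the upper bound cannot be improved in general.

\section{Random contamination}\label{sec:random}

The outliers above depend on the sample and on the folds, so one might hope that drawing the folds at random gives protection. The next theorem rules this out. The observations are iid from a mixture, and the folds may be fixed or drawn independently of the data.

\begin{theorem}\label{thm:iid}
Let Assumption \ref{ass} hold, with $p_0+1\in K$ and $N:=p-p_0-1\ge V$. There is a number $\pi>0$, depending only on $N$ and $V$ and satisfying
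\[
\pi\ge1-N^{-1/V}-V\exp(-N^{1/V^2}),
\]
such that for every $\delta>0$ there is a constant $\lambda$ with the following property. For any sequence $R_n$ there are distributions $P_n'$ such that iid samples from $(1-\lambda/n)P+(\lambda/n)P_n'$ satisfy
\[
\liminf_{n\to\infty}\ \Pr\big(\hat h=n\text{ and }\|\hat\beta_{\CV}\|_2>R_n\big)\ge\pi-\delta.
\]
\end{theorem}

The expected number of outliers is the constant $\lambda$, and $\pi\to1$ as $p\to\infty$. In the construction, the fold fits of the selected candidate converge to $\beta^0$, so its cross-validation error gives no warning. The constants have not been optimized, and the bound on $\pi$ is close to one only for very large $p$.

\section{Safe parameter choices}\label{sec:safe}

The failure arises because the criterion never examines the refit. Define the \emph{guarded} estimator as the refit of a candidate that minimizes
\begin{equation}\label{eq:guard}
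\max\big\{\CV(k,h),\ S_\ell\big(r(\hat\beta(k,h))\big)\big\}.
\end{equation}
This requires a full-sample fit at each grid point, that is, $V+1$ fits in place of $V$.

\begin{theorem}\label{thm:safe}
Suppose that $\min H\ge\ell$.
\begin{enumerate}
\item[(a)] If $V=n$, then \eqref{eq:guard} equals $\CV(k,h)$ on every sample.
\item[(b)] Let $(X,Y)$ be generic, $0\in K$, $n\in H$, $2\ell\ge n+\kk$, and $\ell>s+\kk$. Then the guarded estimator has breakdown point exactly $(n-\ell+1)/n$. In particular, so does the unmodified leave-one-out estimator.
\item[(c)] Under Assumption \ref{ass}, the guarded estimator converges in probability to $\beta^0$, uniformly over all replacements of at most $m_n$ observations, for any $m_n=o(n)$.
\end{enumerate}
\end{theorem}

With the reference grid, leave-one-out and guarded ten-fold cross-validation thus both tolerate 25\% contamination. Part (c) shows that the guard restores consistency in the setting of Theorem \ref{thm:iid}.

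\section{Concluding remarks}\label{sec:end}

A robust validation criterion and a robust candidate do not together make a robust estimator. With a fixed number of folds, cross-validated robust subsets is essentially as fragile as its least robust candidate. Leaving out one observation at a time, or checking the trimmed residuals of the refit, recovers the intended guarantee.

Our results concern exact minimizers of \eqref{eq:rss}, without an intercept or restandardization, and they use carefully arranged outliers. They do not conflict with the good performance reported for simple contamination patterns. We have not determined which of the two values in Theorem \ref{thm:gauss} holds for general $K$, nor how few predictors suffice for a failure probability near one in Theorem \ref{thm:iid}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
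\item Alfons, A., Croux, C., and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Annals of Applied Statistics} 7, 226--248.
\item Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. \emph{Journal of the Royal Statistical Society B} 38, 73--84.
\item Christidis, A.-A. and Cohen Freue, G. (2025). Robust multi-model subset selection. arXiv:2311.13202.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Insolia, L., Kenney, A., Chiaromonte, F., and Felici, G. (2022). Simultaneous feature selection and outlier detection with optimality guarantees. \emph{Biometrics} 78, 1592--1603.
\item Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation} 11, 1427--1453.
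\item Kepplinger, D. and Wei, S. (2024). Stable and robust hyper-parameter selection via robust information sharing cross-validation. arXiv:2409.12890.
\item Khan, J. A., Van Aelst, S., and Zamar, R. H. (2010). Fast robust estimation of prediction error based on resampling. \emph{Computational Statistics \& Data Analysis} 54, 3121--3130.
\item Koh, P. W., Steinhardt, J., and Liang, P. (2022). Stronger data poisoning attacks break data sanitization defenses. \emph{Machine Learning} 111, 1--47.
\item Ronchetti, E., Field, C., and Blanchard, W. (1997). Robust linear model selection by cross-validation. \emph{Journal of the American Statistical Association} 92, 1017--1023.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.
\item Thompson, R. (2022). Robust subset selection. \emph{Computational Statistics \& Data Analysis} 169, 107415. arXiv:2005.08217.
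\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Werner, T. (2024). Robust statistics meets elicitability: When fair model validation breaks down. arXiv:2405.09943.
\end{list}}

\appendix

\section{Breakdown point}

Norms are Euclidean, $\|z\|_G^2:=z^TGz$, and $\iota_j$ is the $j$th coordinate vector. ``Bounded'' means bounded by a constant that may depend on the original sample but not on the outliers.

\subsection{Deterministic lemmas}

\begin{lemma}\label{lem:bounded}
For a generic sample, a $\kk$-sparse vector with absolute residuals at most $M$ on $\kk$ clean observations has norm $O(1+M)$. Consequently, a robust subsets fit that keeps $j$ observations is bounded if its data contain at least $j$ clean observations and at most $j-\kk$ outliers.
\end{lemma}

\begin{proof}
For the first claim, invert one of the finitely many $\kk\times\kk$ submatrices of $X$. For the second, comparison with $\beta=0$ bounds the objective by $\|Y\|^2$, where $Y$ is the original response, and at least $\kk$ of the kept observations are clean.
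\end{proof}

\begin{lemma}\label{lem:exchange}
Suppose that $h'=h-s$. Let $r$ be the residual vector of the refit of $(k,h)$, and let $\rho$ be its $(h-s+1)$th smallest squared entry. Then, for every $v$,
\[
\sum_{i\in F_v}\min(r_i^2,\rho)\le\sum_{i\in F_v}e_i^2.
\]
Suppose also that a generic sample has $m$ observations replaced, none in $F_v$, that $s\ge\kk$, and that $h\ge s+m+\kk-1$. If the $v$th fold fit is bounded, then so is the refit.
\end{lemma}

\begin{proof}
Let $I$ be the $h$ observations kept by the refit, and $I'$ the $h-s$ kept by the fold fit $b$. Let $I''$ be the $h-s$ members of $I\setminus F_v$ with smallest $r_i^2$. Optimality of the two fits gives
\[
\sum_Ir_i^2\le\sum_{I'}r_i(b)^2+\sum_{F_v}e_i^2\le\sum_{I''}r_i^2+\sum_{F_v}e_i^2.
\]
The set $I\setminus I''$ consists of $I\cap F_v$ and $|F_v\setminus I|$ further observations, each with $r_i^2\ge\rho$. This proves the inequality. If its right side is at most $M$, then either $\rho\le M$ or $r_i^2\le M$ throughout $F_v$. In both cases $\kk$ clean observations have $r_i^2\le M$, and Lemma \ref{lem:bounded} applies.
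\end{proof}

For any data divided into $V$ folds, let $G_v=\sum x_ix_i^T$ and $g_v=\sum x_iy_i$, with sums over fold $v$, and let $G=\sum_vG_v$. The clean parts of these sums are $G_v^\circ$ and $g_v^\circ$. Given \emph{targets} $b_1,\ldots,b_V\in\mathbb R^p$, put $c_v=(V-1)^{-1}\sum_{u\ne v}b_u$.

\begin{lemma}\label{lem:average}
Suppose that
\begin{equation}\label{eq:target}
g_v=\sum_uG_uc_u-(G-G_v)b_v\qquad\text{for all }v.
\end{equation}
Then, up to additive constants, the residual sum of squares is $\|\beta-b_v\|^2_{G-G_v}$ on training set $v$ and $\sum_v\|\beta-c_v\|^2_{G_v}$ on the full data.
\end{lemma}

\begin{proof}
Since $\sum_v(G-G_v)b_v=(V-1)\sum_uG_uc_u$, summing \eqref{eq:target} gives $\sum_ug_u=\sum_uG_uc_u$. Subtracting \eqref{eq:target} gives $\sum_{u\ne v}g_u=(G-G_v)b_v$. Both claims follow by expanding the squares.
\end{proof}

\subsection{Proof of Theorem \ref{thm:control}}

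\emph{Step 1: the targets.} Reserve $d+1$ positions in every fold for outliers, and one more in each of folds 1 and 2. Let $C$ be the remaining positions. By \eqref{eq:cond}, $s-d-1\ge\kk+1$, so each training set has at least $(V-1)(\kk+1)-2\ge2\kk$ clean observations. Its clean Gram matrix is therefore positive definite on $2\kk$-sparse vectors.

For a tuple $\mathbf b=(b_1,\ldots,b_V)$ of $\kk$-sparse vectors, define
\begin{equation}\label{eq:Q}
Q(\mathbf b)=\min_{I\subseteq C,\,|I|=\ell}\ \sum_v\sum_{i\in I_v}(y_i-x_i^Tb_v)^2,\qquad I_v:=I\cap F_v.
\end{equation}
The minimum $Q^\star$ of $Q$ is attained, since it is the best of finitely many least squares problems. In any minimizing pair $(\mathbf b,I)$,
\begin{equation}\label{eq:own}
|I_v|>\kk\quad\Longrightarrow\quad b_v=\beta(I_v,J)\text{ for some }J\text{ with }|J|=\kk.
\end{equation}
As $\ell>V\kk$, this applies to at least one fold.

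We take as targets a minimizer with $b_1\ne b_2$. One exists: $b_v$ can be taken of the form $\beta(I_v,J)$ if $I_v\ne\emptyset$ and is arbitrary otherwise, and fits on disjoint sets differ. Then $c_1\ne c_2$, and the exceptional line is the line through $c_1$ and $c_2$.

\emph{Step 2: the outliers.} Let $z_v=b_0-c_v$, so that $z_1$ and $z_2$ are linearly independent. Choose $f_1,f_2$ with $f_i^Tz_j=1(i=j)$ for $i,j\le2$. For $\omega=(\omega_1,\ldots,\omega_V)\in\mathbb R^{pV}$, set
\[
w=-\sum_v(G_v^\circ+\omega_v\omega_v^T)z_v,\qquad a_1=f_1+(w^Tz_2-1)f_2,\qquad a_2=w-a_1.
\]
Place $(\omega_v,T^2)$ in fold $v$ for each $v$, and place $(a_1,T)$ and $(a_2,T)$ in folds 1 and 2. For now, omit the other $Vd$ reserved positions. Because $a_1^Tz_1=a_2^Tz_2=1$,
\begin{equation}\label{eq:balance}
\sum_vG_v(b_0-c_v)=-w+a_1+a_2=0\qquad\text{for every }\omega.
\end{equation}
The equations \eqref{eq:target} have the form $\omega=T^{-2}\Phi(\omega)+T^{-1}\Psi(\omega)$, where $\Phi$ and $\Psi$ are polynomial maps independent of $T$. For large $T$ the right side maps the unit ball into itself, so Brouwer's theorem gives a solution there. By Lemma \ref{lem:average} and \eqref{eq:balance}, the best subsets fits of size $\kk$ are $b_v$ on training set $v$ and $b_0$ on the full data. They are unique by Step 1. A best subsets fold fit $b$ of smaller size satisfies $\|b-b_v\|_{G-G_v}\le\|b_v\|_{G-G_v}$, so it stays bounded as $T\to\infty$.

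Fill the remaining positions with \emph{decoys} $(0,U)$, where $U^2$ exceeds the sum of all other squared responses. At $h=\bar h$, the full problem trims $n-\bar h\le Vd$ observations and each training problem trims at most $(V-1)d$. Comparison with $\beta=0$ shows that an optimal solution trims only decoys. Decoys contribute a constant, so the fits with $h=\bar h$ are the best subsets fits just described.

\emph{Step 3: the selection.} For $h<\bar h$, the fold fits are bounded by \eqref{eq:cond} and Lemma \ref{lem:bounded}, and their objectives are at most $\|Y\|^2$. As $T\to\infty$, every outlier has bounded predictors and a diverging response. Hence, for large $T$, fold fits with $h<\bar h$ keep only clean observations. Likewise, every candidate has $\CV=Q(\mathbf b')$, where $\mathbf b'$ is its tuple of fold fits.

Thus $\CV(\kk,\bar h)=Q^\star$. By \eqref{eq:own}, any candidate attaining $Q^\star$ has a fold fit $\beta(I_v,J)$ with $I_v\subseteq F_v$ and $|J|=\kk$. This is impossible if $k<\kk$, because that vector has $\kk$ nonzero entries. It is also impossible if $k=\kk$ and $h<\bar h$, because the fold fit then equals some $\beta(I',J')$ with $I'\cap F_v=\emptyset$. So $(\kk,\bar h)$ is the unique minimizer. Finally, the admissible $b_0$ form an unbounded set since $p\ge2$. \qed

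\subsection{Proof of Proposition \ref{prop:lower}}

Replace $m$ observations and let $(k,h)$ be selected. If $n-h\ge m$, its refit is bounded by Lemma \ref{lem:bounded}. Otherwise $n-h<m<V$, which gives $h'=h-s$. The null model has $\CV\le\|Y\|^2$, so at most $n-\ell$ errors of the selected candidate exceed $\|Y\|$ in absolute value. At least $V-m$ folds are free of outliers. By hypothesis, one of them contains at most $s-\kk$ such errors. Its fold fit is bounded by Lemma \ref{lem:bounded}, and the refit is bounded by Lemma \ref{lem:exchange}. \qed

\subsection{Gaussian lemmas}

For $r\in\mathbb R^{n_0}$ and $\tau\ge0$, we have
\begin{equation}\label{eq:cap}
S_j(r)\ge\sum_i\min(r_i^2,\tau)-(n_0-j)\tau.
\end{equation}
Let $\tau_\theta$ be the $\theta$-quantile of $\varepsilon^2$. Write $\tau_0=\tau_{\theta_0}$ and $\kappa=\E\min(\varepsilon^2,\tau_0)-(1-\theta_0)\tau_0$.

\begin{lemma}\label{lem:tight}
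Fix $\theta\in(0,1)$ and $\tau=\tau_\theta$. Take $n_0$ iid observations from $P$ and an integer $j=\theta n_0+O(1)$. There is $c>0$ such that the nonnegative quantities
\begin{align*}
U&=\sup_\beta\Big\{cn_0\min(\|\beta-\beta^0\|^2,1)+\sum_i\min(\varepsilon_i^2,\tau)-\sum_i\min(r_i(\beta)^2,\tau)\Big\},\\
D&=S_j(\varepsilon)-\sum_i\min(\varepsilon_i^2,\tau)+(n_0-j)\tau
\end{align*}
satisfy $\limsup_{n_0}\Pr(U+D>u)\le\phi(u)$. Here $\phi(u)\to0$ as $u\to\infty$, and $\phi$ does not depend on the $O(1)$ term.
\end{lemma}

\begin{proof}
Put $\psi_z=\min((\varepsilon-x^Tz)^2,\tau)-\min(\varepsilon^2,\tau)$. The variable $\varepsilon-x^Tz$ is $N(0,\sigma^2+z^T\Sigma z)$, and $t\mapsto\E\min(t\chi_1^2,\tau)$ is concave and strictly increasing. Hence $\E\psi_z\ge2c\min(\|z\|^2,1)$ for some $c>0$.

The $\psi_z$ form a bounded VC class, so their sample means converge uniformly (van der Vaart, 1998, Theorem 19.13 and Lemma 19.15). With probability tending to one, the region $\|z\|\ge1$ therefore does not contribute to $U$. Also, $\psi_0=0$ and $\psi_z$ is Lipschitz in $z$ with square-integrable constant $2\sqrt\tau\|x\|$. For such a class,
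\[
\E\sup_{\|z\|\le t}\Big|\sum_i\big(\psi_z(x_i,\varepsilon_i)-\E\psi_z\big)\Big|\le C_0t\sqrt{n_0}
\]
for a constant $C_0$ (ibid., Example 19.7 and Corollary 19.35). Markov's inequality on the ball $\sqrt{n_0}\|z\|\le1$ and the shells $2^{a-1}<\sqrt{n_0}\|z\|\le2^a$ gives
\[
\limsup\Pr(U>u)\le\frac{C_0}u+\sum_{a\ge1}\frac{C_02^a}{u+c4^{a-1}},
\]
which tends to zero as $u\to\infty$.

Finally, $0\le D\le|\varepsilon^2_{(j)}-\tau|\cdot|\#\{i:\varepsilon_i^2\le\tau\}-j|$, where $\varepsilon^2_{(j)}$ is the $j$th smallest square. Multiplied by $\sqrt{n_0}$ and $1/\sqrt{n_0}$ respectively, the two differences have normal limits that do not depend on the $O(1)$ term.
\end{proof}

\begin{lemma}\label{lem:consistent}
Let Assumption \ref{ass} hold and $m_n=o(n)$. The following bounds hold uniformly over replacements of at most $m_n$ observations.
\begin{enumerate}
\item[(i)] For all $b_1,\ldots,b_V$, the errors $e_i=y_i-x_i^Tb_v$, $i\in F_v$, satisfy
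\[
S_\ell(e)\ge n\kappa+cs\sum_v\min(\|b_v-\beta^0\|^2,1)-o_P(n).
\]
\item[(ii)] For the candidate $(\kk,\ell)$, both terms in \eqref{eq:guard} are at most $n\kappa+o_P(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use \eqref{eq:cap} with $\tau_0$, Lemma \ref{lem:tight} on each original fold, and the law of large numbers. Replacement changes the capped sum by at most $m_n\tau_0$.

For (ii), the contaminated residuals at $\beta^0$ have $S_\ell\le S_{\ell+m_n}(\varepsilon)=n\kappa+o_P(n)$. This bounds the objective of the refit, which is then consistent by (i) with all $b_v$ equal. The same argument on each training set shows that the fold fits $b_v$ are consistent. With $X$ the original design, $\sqrt{\CV}\le\sqrt{S_{\ell+m_n}(\varepsilon)}+\sum_v\|X(b_v-\beta^0)\|$, and the last sum is $o_P(\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

The sample is almost surely generic. We work on an event, of probability tending to one, on which the $o_P(n)$ terms below are smaller than a suitably small multiple of $n$.

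\emph{Lower bounds.} Replace at most $V$ observations. Refits with $h<n$ are bounded by Lemma \ref{lem:bounded}, so suppose that $\hat h=n$. By Lemma \ref{lem:consistent}, the fold fits $b_v$ of the selected candidate lie within distance one of $\beta^0$. If some fold is free of outliers, Lemma \ref{lem:exchange} bounds the refit. Hence $m^\star\ge V$.

Now let $K=\{p\}$ and $p<V$. The remaining case has one outlier $(a_v,u_v)$ in each fold. Let $\hat\beta$ be the least squares refit, and put $t_v=u_v-a_v^T\hat\beta$, $G^\circ=\sum_vG_v^\circ$, and $\lambda_v=a_v^TG^{-1}a_v\in[0,1)$. Since the $b_v$ are bounded, the normal equations give
\[
(G-a_va_v^T)(\hat\beta-b_v)=a_vt_v+O(1),\qquad\sum_va_vt_v=G^\circ\hat\beta+O(1).
\]
We have $G-a_va_v^T\succeq G^\circ\succ0$ and $(G-a_va_v^T)^{-1}a_v=G^{-1}a_v/(1-\lambda_v)$. Therefore $(1-\lambda_v)\hat\beta=G^{-1}a_vt_v+O(1)$. Let $A=(G^\circ)^{1/2}G^{-1}(G^\circ)^{1/2}$, so that $\sum_v\lambda_v=p-\tr A$. Summing over $v$ yields
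\[
\big((V-p+\tr A)I_p-A\big)(G^\circ)^{1/2}\hat\beta=O(1).
\]
The matrix in parentheses has eigenvalues at least $V-p\ge1$. So $\hat\beta$ is bounded and $m^\star\ge V+1$.

\emph{Upper bound: the targets.} Reserve one position in each fold and one more in fold 1, and define $Q$ by \eqref{eq:Q}. Evaluating at $\beta^0$ gives $Q^\star\le n\kappa+o_P(n)$. Every minimizing pair has $|I_2|>\kk$. Otherwise we could set all but $\kk$ of the errors in fold 2 to infinity without changing the trimmed sum, and \eqref{eq:cap} and Lemma \ref{lem:tight} would give
\[
Q^\star\ge n\kappa+s\big(\tau_0-\E\min(\varepsilon^2,\tau_0)\big)-o_P(n).
\]
Let $\mathcal B$ be the finite set of fits $\beta(I,J)$ with $I\cap F_2=\emptyset$. By \eqref{eq:own} and genericity, the minimum $Q^{\star\star}$ of $Q$ subject to $b_2\in\mathcal B$ exceeds $Q^\star$. Define
\[
q=G_2^\circ c_2-g_2^\circ+\sum_{v\ne2}G_v^\circ(c_v-b_2).
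\]
We choose $\kk$-sparse targets with $Q(\mathbf b)<\min(Q^{\star\star},Q^\star+1)$ such that $c_2-c_1$ and $c_1-b_2$ are linearly independent and
\begin{equation}\label{eq:nondeg}
q^T(c_1-b_2)\ne0,\qquad q^T(c_2-b')\ne0\quad\text{for all }b'\in\mathcal B.
\end{equation}
To do so, start at a minimizer and perturb $b_1$ so that $b_1\ne b_2$. Then perturb $b_3$ within a coordinate subspace of dimension $\kk\ge2$. Independence fails only for $b_3$ on a line. Each expression in \eqref{eq:nondeg} is a polynomial in $b_3$ with nonzero quadratic part $(V-1)^{-2}\sum_{v\ne3}b_3^TG_v^\circ b_3$. Almost every small perturbation therefore works.

\emph{Upper bound: the outliers.} Choose $f_0,f_1$ with
\[
f_0^T(c_2-c_1)=1,\qquad f_0^T(c_1-b_2)=0,\qquad f_1^T(c_1-b_2)=1.
\]
By \eqref{eq:nondeg}, $f_0$ and $q$ are linearly independent. Fix $L$ so large that $(q+Lf_0)^T(c_2-b')\ne0$ for all $b'\in\mathcal B$. Set
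\[
a_1=Mf_0+\frac LMf_1,\qquad\xi=q+a_1a_1^T(c_1-b_2)+\sum_{v\ne2}\omega_v\omega_v^T(c_v-b_2).
\]
Place $(\omega_v,T^2)$ in each fold $v\ne2$, $(a_1,T)$ in fold 1, and $(M\xi,\ M\xi^Tc_2+1/M)$ in fold 2. These are $V+1$ outliers. Equation \eqref{eq:target} for $v=2$ holds identically in $\omega$. The other equations have a solution with $\omega=O(1/T)$, by the fixed point argument used for Theorem \ref{thm:control}. Let $M\to\infty$, with $T=T(M)$ growing fast enough that $T/M\to\infty$ and $\omega\to0$. Then $a_1/M\to f_0$ and $\xi\to q+Lf_0$.

By Lemma \ref{lem:average}, $\CV(\kk,n)\le Q(\mathbf b)$. Candidates with $k\le1<p_0$ lose to $(\kk,n)$ by Lemma \ref{lem:consistent}(i). Consider $k\ge2$ and $h<n$. The fold fits are bounded, so their residuals diverge at the outliers with response $T$ or $T^2$. The second fold fit thus keeps only clean observations and lies in $\mathcal B$. By the choice of $L$, its error at the outlier in fold 2 also diverges. Eventually, then, $\CV(k,h)\ge Q^{\star\star}>Q(\mathbf b)$. The selected candidate has $\hat h=n$ and $\hat k\ge2$.

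By Lemma \ref{lem:average}, its refit minimizes, over $\hat k$-sparse vectors and with $\omega_2:=0$,
\[
\sum_v\|\beta-c_v\|^2_{G_v^\circ+\omega_v\omega_v^T}+M^2\Big[\big((a_1/M)^T(\beta-c_1)\big)^2+\big(\xi^T(\beta-c_2)\big)^2\Big].
\]
Since $f_0$ and $q+Lf_0$ are independent, the bracket vanishes at a 2-sparse vector that stays bounded as $M\to\infty$. For fixed $L$ the refits are therefore bounded, and each limit point satisfies $f_0^T(\beta-c_1)=0$ and $(q+Lf_0)^T(\beta-c_2)=0$. These equations give $q^T(\beta-c_2)=L$. As $L$ is arbitrarily large, $m^\star\le V+1$. \qed

\section{Random contamination}

\subsection{Proof of Theorem \ref{thm:iid}}

\emph{Step 1: the distribution.} Label the predictors so that $\beta^0$ has support $[p_0]$. Call the other indices $j_1,\ldots,j_N$ and $*$. Let $T=\max(n^3,2R_n)$ and $W\ge T$. The distribution $P_n'$ is supported on the following \emph{types} of point $(x,y)$:
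\begin{align*}
\text{anchor }j\in[p_0]:&\quad W\big(\iota_j+\beta_j^0\iota_*/T,\ \beta_j^0\big),&&\text{rate }\nu,\\
\text{switch }i\in[N]:&\quad W\Big(n^2\sum_{a=1}^N\iota_{j_a}-n^2N\iota_{j_i}+\iota_*/T,\ 1\Big),&&\text{rate }\mu=(1+1/V)\log N,\\
\text{bait }t\in[B]:&\quad n^3\big(\iota_1,\ \beta_1^0+t/n^2\big),&&\text{rate }1.
\end{align*}
An observation is of a given type with probability equal to the rate divided by $n$, so $\lambda=p_0\nu+N\mu+B$. The counts by type and fold converge to independent Poisson variables. Let $m$, $A$, $A_1$, and $Z$ be the numbers of outliers, anchors, copies of anchor 1, and switches.

Let $\mathcal E$ be the event that every switch type occurs in the sample, while every training set misses some switch type. Let $\pi$ be its limiting probability. It is positive because $N\ge V$. Also $1-\pi\le Ne^{-\mu}+V(1-e^{-\mu(1-1/V)})^N$, which gives the stated bound. On $\mathcal E$, every fold, and hence every training set, contains a switch.

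Given the positions and types of the outliers, the clean observations are iid from $P$. We apply Lemma \ref{lem:tight} to those in each fold, each training set, and the full sample, with $\theta\in\Theta\setminus\{1\}$. Put $\eta=\delta/4$ and $\gamma=|K||\Theta|/\eta$. Choose $u$, $\nu$, and $B$, in that order, so that each of the following has lower limiting probability at least $1-\eta$.
\begin{enumerate}
\item The finitely many terms $U$ and $D$ used below sum to at most $u$. By Lemma \ref{lem:tight}, $u$ need not depend on $\nu$ or $B$.
\item Each training set contains every anchor type, and $\tau_0(A_1-Z-\gamma)>u+1$.
\item Each training set contains more than $A+Z+(u+1)/\tau_0$ copies of some bait type. This is possible because the maximum of $B$ iid Poisson variables diverges with $B$.
\end{enumerate}
We work on $\mathcal E$ and these three events. Write $\Xi=\sum_{\rm clean}\min(\varepsilon_i^2,\tau_0)-(n-\ell)\tau_0$.

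\emph{Step 2: candidates with $h=n$.} On the full sample or a training set, the residual sum of squares is $R(\beta)+W^2\Pi(\beta)$. Here $R$ comes from the clean observations and baits and is coercive, while $\Pi$ comes from the anchors and switches. Neither depends on $W$. The 1-sparse vector $T\iota_*$ satisfies $\Pi=0$. So, for $k\ge1$, the optimal value is at most the minimum of $R$ over $k$-sparse zeros of $\Pi$. As $W\to\infty$, it follows that the fits stay bounded, their limit points attain that minimum, and $W^2\Pi\to0$ along the fits.

On the full sample, adding the $N$ switch equations in $\Pi=0$ gives $\beta_*=T$. Thus every refit with $h=n$ and $k\ge1$ has norm above $R_n$ for large $W$.

Now consider a training set and $k=p_0+1$. If switch $i$ is missing, then $\beta^0+n^{-2}\iota_{j_i}$ has $\Pi=0$ and $R=O_P(n^2)$. Vectors with $\beta_*=T$ have $R$ of order at least $nT^2$ with probability tending to one, so a limit point has $\beta_*\ne T$. The anchor equations then force $\beta_j=\beta_j^0(1-\beta_*/T)\ne0$ for $j\in[p_0]$, and a switch equation forces some $\beta_{j_a}\ne0$. This exhausts the sparsity budget. Hence $\beta_*=0$ and $\beta=\beta^0+\beta_{j_a}\iota_{j_a}$ with $|\beta_{j_a}|\le n^{-2}$.

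Each held-out anchor has a copy in the training set, so its error tends to zero as $W\to\infty$. Choose a deterministic $W=W_n$ so large that these limiting statements hold to within $1/n^2$, outside an event of probability at most $1/n$. Keeping the anchors and the best $\ell-A$ clean observations gives
\begin{equation}\label{eq:ls}
\CV(p_0+1,n)\le S_{\ell-A}(\varepsilon_{\rm clean})+o_P(1)=\Xi+\tau_0(m-A)+D+o_P(1).
\end{equation}

\emph{Step 3: the other candidates.} Let $\Delta=\frac12\min(1,\min_{j\le p_0}|\beta_j^0|)$. If a candidate has a fold fit farther than $\Delta$ from $\beta^0$, then \eqref{eq:cap} and Lemma \ref{lem:tight} show that its criterion exceeds $\Xi$ by order $n$. It therefore loses to \eqref{eq:ls}. This disposes of every $k<p_0$, including $k=0$. It remains to treat $k\ge p_0$ and $h=\lfloor\theta n\rfloor<n$, with all fold fits within $\Delta$ of $\beta^0$.

Say that $b$ \emph{fits} an outlier if its squared residual there is below $\max_{\theta\in\Theta\setminus\{1\}}\tau_\theta$. For large $n$, no vector fits two bait types. If $\|b-\beta^0\|\le\Delta$ and $b$ fits anchor 1, then its first coordinate is $\beta_1^0+O(n^{-3})$, so $b$ fits no bait.

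We claim that no fold fit of this candidate fits anchor 1. Suppose one does. Let its training set have $m_1$ outliers, including $L$ copies of its most frequent bait type $t$. Let $\Xi_1=\sum\min(\varepsilon_i^2,\tau_\theta)-(n-s-h')\tau_\theta$, with the sum over clean training observations. By \eqref{eq:cap}, the objective of the fold fit is at least
\[
\Xi_1+\tau_\theta(m_1-A-Z)-U.
\]
The feasible vector $\beta^0+tn^{-2}\iota_1$ interpolates those $L$ baits. As in \eqref{eq:ls}, its objective is at most
\[
\Xi_1+\tau_\theta(m_1-L)+D+o_P(1).
\]
Since $\tau_\theta\ge\tau_0$, this contradicts events 1 and 3, proving the claim.

Let $\Gamma$ count the baits that are fitted by the fold fit from which they are held out. A fold fit is independent of its test fold and fits at most one bait type, so $\E\Gamma\le Vs/n=1$. By Markov's inequality, $\Gamma\le\gamma$ for all candidates simultaneously, with probability at least $1-\eta$. At most $A-A_1+Z+\gamma$ held-out outliers are then fitted. Applying \eqref{eq:cap}, and Lemma \ref{lem:tight} on each fold, gives
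\[
\CV(k,h)\ge\Xi+\tau_0(m-A+A_1-Z-\gamma)-\sum_vU_v.
\]
By events 1 and 2, this exceeds \eqref{eq:ls}. With lower limiting probability at least $\pi-4\eta$, the selected candidate thus has $\hat h=n$ and $\hat k\ge1$. Step 2 shows that its refit has norm above $R_n$. \qed

\section{Safe parameter choices}

\subsection{Proof of Theorem \ref{thm:safe}}

(a) Here $s=1$ and $h'=h-1$. Lemma \ref{lem:exchange} gives $\min(r_i^2,\rho)\le e_i^2$ for all $i$, where $\rho$ is the $h$th smallest $r_i^2$. Since $\ell\le h$, capping at $\rho$ leaves the $\ell$ smallest squares unchanged. Hence $S_\ell(r)\le S_\ell(e)$.

(b) With at most $n-\ell$ outliers, the null model has guarded criterion at most $\|Y\|^2$. The selected refit therefore has $\ell$ absolute residuals at most $\|Y\|$. At least $2\ell-n\ge\kk$ of them belong to clean observations, so the refit is bounded by Lemma \ref{lem:bounded}.

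Conversely, replace $n-\ell+1\ge2$ observations, in at least two folds, by $(T\iota_1,T^2)$. Comparison with $T\iota_1$ shows that every fit with $k\ge1$ has objective $O(T^2)$. Each training set contains an outlier and at least $\ell-1-s\ge\kk$ clean observations. The fold fits of $(\kk,n)$ thus have norm $O(T)$ and residual $O(T)$ at the outliers. That candidate has guarded criterion $O(T^2)$, whereas the null model has at least $T^4$. So, for large $T$, the selected candidate has $k\ge1$. Its refit keeps $h\ge\ell$ observations, one of which is an outlier. Its first coordinate is therefore $T+O(1)$, which diverges.

(c) By Lemma \ref{lem:consistent}(ii), the selected refit satisfies $S_\ell(r(\hat\beta))\le n\kappa+o_P(n)$. Apply Lemma \ref{lem:consistent}(i) with every $b_v=\hat\beta$. \qed

\end{document}
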